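# On Updating Problems with Approximate Low-Rank-Plus-Shift Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Zha showed that the truncated SVD of an $m\times n$ term-document matrix $A$ can be updated without loss as documents arrive if $A^TA=X+\sigma^2I$, with $X$ positive semidefinite of rank $k$. We treat the case $A^TA=X+\sigma^2I+N$ for an arbitrary symmetric $N$. We give a randomized one-pass algorithm that stores $O(k\log n)$ vectors and returns a rank-$k$ approximation. With high probability, its squared singular values and squared spectral error are within an absolute constant times $\|N\|_F$ of those of the truncated SVD. With $O(k\log^5n)$ vectors, the bound becomes $O(\log^2n)$ times the width $\sigma_{k+1}^2-\sigma_n^2$ of the tail of the spectrum. A second algorithm also admits new terms and corrections of supplied term rows. Given a bound on $\|N\|_F$ for the final matrix only, it recovers the document vectors stably. All results assume exact arithmetic and updates that do not depend on the random choices.

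## 1. Introduction

Latent semantic indexing (LSI) describes a text collection by a matrix $A\in\mathbb R^{m\times n}$ with one row per term and one column per document, and answers queries from a low-rank approximation of $A$ [1, 6]. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $G=A^TA$, and let $1\le k<\min(m,n)$. The approximation of choice is the truncated SVD, $\mathrm{best}_k(A)$. When the collection changes, one would like to update it without returning to the old documents.

Simon and Zha [14] gave algorithms for adding documents, adding terms and correcting term weights. Their Theorem 3.5 shows that truncating before documents are added does no harm if $G$ is a positive semidefinite matrix of rank $k$ plus a positive multiple of the identity. Thus a tail of any height is harmless if it is flat. They observed that real collections have roughly flat tails, and left the approximate case for future work. That case is

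$$G=X+\sigma^2I+N,\qquad X\succeq0,\quad \operatorname{rank}X\le k,\quad N=N^T. \tag{1.1}$$

The question is whether updating can have an error governed by $N$ alone.

Zha and Zhang [17, 18] developed a perturbation theory for truncating column blocks separately. Bounds for repeated updating in terms of the discarded quantities appear in [4, 15]. Repeated truncation can, however, fail completely [8], and Example 1 below shows that it does so under (1.1).

Other one-pass methods have guarantees that depend on the height of the tail. Frequent Directions with $\ell$ vectors has error at most $\sum_{i>k}\sigma_i^2/(\ell-k)$ in the squared singular values [9]. This is about $n\sigma^2/\ell$ even if $N=0$. The bounds for linear sketches involve the same sum [2]. The closest result is that of Price and Xun [13]. They show that a variant of Oja's method finds the leading left singular vector, for any order of the columns, once $\sigma_1^2/\sigma_2^2$ is at least of order $\log n\log m$. To our knowledge, no earlier small-memory bound for arbitrary document streams is both free of $\sigma$ and independent of the number of updates.

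The purpose of this paper is to prove such a bound. For every integer $p\ge1$, our document updating algorithm stores $O(kp^4\log n)$ vectors. With probability at least $1-1/n$, it matches the squared singular values and the squared spectral error of $\mathrm{best}_k(A)$ to within

$$O\big(p^2\|N\|_{(2p)}\big),$$

where $\|\cdot\|_{(q)}$ is the Schatten $q$-norm. It is not told $\sigma$ or the size of $N$, and no gap is assumed. The choice $p=1$ gives $O(\|N\|_F)$. The choice $p\approx\log n$ gives $O(\log^2n)(\sigma_{k+1}^2-\sigma_n^2)$ for every matrix.

If terms may also be added, no small summary can determine $\mathrm{best}_k(A)$, even when $N=0$ (Example 4). We show that the document vectors can still be recovered stably under all three kinds of updates, given an upper bound on $\|N\|_F$ for the final matrix.

Both algorithms multiply by the lower triangular part of $G$, which can be done in one pass. Powers of such triangular parts were used for estimating spectral moments by Kong and Valiant [12]. Our main observation is that their Krylov spaces do not depend on the shift and capture a fixed fraction of $X$.

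Section 2 presents the algorithms. Sections 3 and 4 justify them, Section 5 gives examples, and Section 6 lists open questions.

## 2. New Updating Algorithms

We consider the three updating problems of [14].

1. UPDATING DOCUMENTS. A column is appended to $A$.
2. UPDATING TERMS. A row is appended to $A$.
3. TERM WEIGHT CORRECTIONS. A row is replaced. We assume that both the old and the new row are supplied, as they are when a known row is rescaled.

The sequence of updates is arbitrary but fixed in advance. Arithmetic is exact, and storage is counted in real numbers. The final number of documents $n$ enters the parameters only through logarithms, where an upper bound may be used instead. The failure probability is $\eta\in(0,1/2]$.

UPDATING DOCUMENTS. Every coefficient vector $y\in\mathbb R^n$ below is stored together with $Ay$, and is zero on documents that have not yet arrived. We can therefore form linear combinations of stored vectors, and evaluate $y^TGz=(Ay)^T(Az)$ for any two of them. Document $t$ supplies the pair $(e_t,Ae_t)$. Fix an integer $p\ge1$ and put

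$$r=(320p)^2k,\qquad b=4pr+1,\qquad J=\lceil4\ln(n/\eta)\rceil. \tag{2.1}$$

The algorithm has stages $0,1,\dots,J$. Each stage passes its outputs at once to the next. Only the outputs of stage $J$ are forgotten.

*Stage 0* is the algorithm of [14]. It holds a matrix $V_0$ with at most $k$ orthonormal columns, and appends $e_t$ when document $t$ arrives. If there are now $k+1$ columns, it outputs a unit vector $w$ minimizing $w^TGw$ on their span. It keeps an orthonormal basis of the complement of $w$ in that span.

*Each later stage* holds its own matrix $Z=[Z_0,\dots,Z_p]$, initially zero, with $b$ columns per block. On receiving a vector $q$ it does the following.

1. Draw a fresh standard Gaussian vector $y_0\in\mathbb R^b$ and compute
$$y_{j+1}=Z_j^TGq+\tfrac12(q^TGq)\,y_j,\qquad j=0,\dots,p-1. \tag{2.2}$$
Stack $y_0,\dots,y_p$ into one vector $y$.
2. If $y\in\mathcal R(Z^T)$, output $w/\|w\|$, where $w=q-Z(Z^TZ)^+y$.
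3. Replace $Z$ by $Z+qy^T$.

Here $\mathcal R(\cdot)$ denotes the column space. To read out the result, let $W$ be an orthonormal basis for the span of $V_0$ and all the matrices $Z$. Let $V$ consist of the $k$ leading Ritz vectors of $G$ in $\mathcal R(W)$, and return

$$\hat A=(AV)V^T.$$

The later stages thus recycle what the algorithm of [14] throws away. The number of stored pairs is $\ell=O(kp^4\log(n/\eta))$. One document costs $O((m+n)(\ell+k^2)+\ell^3)$ operations and one eigendecomposition of order $k+1$.

UPDATING TERMS AND TERM WEIGHTS. The second algorithm accepts all three kinds of updates in any order. Put

$$D=\lceil\log_2n\rceil,\qquad \bar b=\lceil c\,(k+\ln(n/\eta))D^2\rceil,$$

where $c$ is a sufficiently large absolute constant. Let $\Omega\in\mathbb R^{n\times\bar b}$ have independent $\mathcal N(0,1/\bar b)$ entries and rows $\omega_t^T$. Let $P_s$ be the projector onto the first $s$ coordinates.

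For $s\ge1$, let $s^+$ be $s$ plus the largest power of two dividing $s$, as in Fenwick's tree [7]. Call $s$ a *checkpoint* of $t$ if $s<t\le s^+$. Each $t\ge2$ has $O(\log n)$ checkpoints. One is $t-1$, and the others are checkpoints of $t-1$. We maintain:

- $\Omega$, the last $k$ documents, and the band $\{G_{st}:|s-t|\le k\}$;
- $C_s=AP_s\Omega$ for each checkpoint $s$ of the next document;
- $g_{t,s}=\Omega^TP_sGe_t$ for each document $t$ and each of its checkpoints $s$.

When document $t$ arrives as a column $a$, we set $g_{t,s}=C_s^Ta$ and $C_t=C_{t-1}+a\omega_t^T$, with $C_0=0$. We also extend the band.

When a term arrives as a row $z^T$, the matrix $G$ increases by $zz^T$. We add $z_t\,\Omega^TP_sz$ to $g_{t,s}$, append the row $z^TP_s\Omega$ to $C_s$, and update the band and the stored documents. A weight correction subtracts the contribution of the old row and adds that of the new one. The storage is $O((m+n)\bar b\log n)$.

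The readout uses a parameter $\rho>0$. Split the documents into consecutive groups of $k+1$, ignoring any remainder. Let $\hat\sigma^2$ be a median of the smallest eigenvalues of the corresponding diagonal blocks of $G$. Put $G'=G-\hat\sigma^2I$ and

$$M_{u,s}=\Omega^TP_uG'P_s\Omega,\qquad \hat M_{u,s}=M_{u,s}-\lambda_{\min}(M_{s,s})I.$$

These matrices are available for $s\le u\le\min(s^+,n)$. Indeed, with $g_{1,0}=0$,

$$M_{s,s}=\sum_{t\le s}\big(\omega_tg_{t,t-1}^T+g_{t,t-1}\omega_t^T+G'_{tt}\omega_t\omega_t^T\big),\qquad M_{u,s}=M_{s,s}+\sum_{s<t\le u}\omega_tg_{t,s}^T.$$

For each document $t$, start from $s=t$ and

$$x=(\hat M_{t,t}+\rho I)^{-1}(g_{t,t-1}+G'_{tt}\omega_t). \tag{2.3}$$

While $s<n$, put $u=\min(s^+,n)$ and perform

$$x\leftarrow(\hat M_{u,u}+\rho I)^{-1}\hat M_{u,s}\,x,\qquad s\leftarrow u. \tag{2.4}$$

There are at most $D$ such steps, because $s^+$ is divisible by a higher power of two than $s$. Return the document vector $\hat f_t=\hat M_{n,n}^{1/2}x$.

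## 3. Justification for Document Updating

We write $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric $H$, let $\mathcal L(H)$ be its strictly lower triangular part plus half its diagonal. Then

$$\mathcal L(H)+\mathcal L(H)^T=H,\qquad \mathcal L(H+\sigma^2I)=\mathcal L(H)+\tfrac12\sigma^2I.$$

We first identify what a stage computes.

**LEMMA 3.1.** *Suppose a stage $i\ge1$ has received the orthonormal columns of $Q$. Put $H=Q^TGQ$, and let $\Omega$ have as rows the Gaussian vectors that the stage has drawn. Then*

$$Z=Q\,[\Omega,\ \mathcal L(H)\Omega,\ \dots,\ \mathcal L(H)^p\Omega],$$

*and the outputs form an orthonormal basis of the orthogonal complement of $\mathcal R(Z)$ in $\mathcal R(Q)$.*

*Proof.* We use induction on the number of inputs. Since $\mathcal L(H)$ is lower triangular, a new input leaves the earlier rows of $\mathcal L(H)^j\Omega$ unchanged, and (2.2) is the formula for the new rows. This gives the first claim.

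Earlier outputs are orthogonal to $q$ and to the old $Z$. Hence they are orthogonal to the new $Z$ and to $w$. Note also that $Z^Tq=0$ for the old $Z$. If $y\notin\mathcal R(Z^T)$, the rank of $Z$ increases by one and there is no output. Otherwise the rank is unchanged, $q^Tw=1$, and $(Z+qy^T)^Tw=-y+y=0$. In both cases the dimensions agree. ∎

The next two lemmas are known. The first is a form of Macaev's theorem on triangular truncation [10], and we include its short classical proof.

**LEMMA 3.2.** *For symmetric $N$, $\ \|\mathcal L(N)\|_{(2p)}\le2p\,\|N\|_{(2p)}$.*

*Proof.* Write $2\mathcal L(N)=N+S$ with $S$ skew-symmetric. Put $a=\|N\|_{(2p)}$ and $s=\|S\|_{(2p)}$. Since $N+S$ is triangular,

$$\operatorname{tr}(N+S)^{2p}=\sum_tN_{tt}^{2p}\in[0,a^{2p}].$$

Expand the left side. The two pure products have traces $a^{2p}$ and $\pm s^{2p}$. By Hölder's inequality, the mixed products contribute at most $(a+s)^{2p}-a^{2p}-s^{2p}$ in absolute value. Thus $2s^{2p}\le(a+s)^{2p}$, so $s\le a/(2^{1/(2p)}-1)\le3pa$. Finally $\|\mathcal L(N)\|_{(2p)}\le(a+s)/2\le2pa$. ∎

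**LEMMA 3.3.** *Let $M$ be square of order at least $4h+1$, and suppose $\operatorname{rank}(M-E)\le h$, where $h\ge1$. Let $\Omega$ be standard Gaussian with $4h+1$ columns, and let $P$ be the orthogonal projector onto $\mathcal R(M\Omega)$. Then*

$$\mathbb E\|(I-P)M\|\le5\|E\|_F/\sqrt h.$$

*Proof.* Theorem 10.6 of Halko, Martinsson and Tropp [11], with target rank $2h$ and oversampling $2h+1$, bounds the expectation by

$$2\sigma_{2h+1}(M)+\frac{e\sqrt{4h+1}}{2h+1}\Big(\sum_{j>2h}\sigma_j(M)^2\Big)^{1/2}.$$

We have $\sum_{j>h}\sigma_j(M)^2\le\|E\|_F^2$, and hence $\sigma_{2h+1}(M)\le\|E\|_F/\sqrt h$. The bound is therefore at most $(2+e)\|E\|_F/\sqrt h$. ∎

The eigenvalues of $\mathcal L(H)$ are only half the diagonal entries of $H$, so the usual analysis of Krylov methods does not apply. The following lemma takes its place. It shows that a low power of the triangular part cannot annihilate a vector on which $X$ is large.

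**LEMMA 3.4.** *Let $T+T^T=X+N$ with $X\succeq0$, and let $\gamma>0$ satisfy $\gamma\ge\|N\|$. For every $x$,*

$$\|X^{1/2}x\|\le\sqrt{p\gamma}\,\|x\|+\|X\|^{1/2}(2/\gamma)^p\,\|T^px\|.$$

*Proof.* The symmetric part of $\gamma I+T$ is at least $(\gamma/2)I$, so $\|(\gamma I+T)^{-1}\|\le2/\gamma$. Define

$$x_0=x,\qquad y_j=(\gamma I+T)^{-1}x_j,\qquad x_{j+1}=Ty_j.$$

Then $x_j=\gamma y_j+x_{j+1}$, and

$$\|x_j\|^2-\|x_{j+1}\|^2=\gamma^2\|y_j\|^2+\gamma\,y_j^T(X+N)y_j\ \ge\ \gamma\|X^{1/2}y_j\|^2.$$

Summing gives $\sum_{j<p}\|X^{1/2}y_j\|^2\le\|x\|^2/\gamma$. Since $x=\gamma\sum_{j<p}y_j+x_p$, the Cauchy–Schwarz inequality yields

$$\|X^{1/2}x\|\le\sqrt{p\gamma}\,\|x\|+\|X\|^{1/2}\|x_p\|.$$

It remains to note that $x_p=(\gamma I+T)^{-p}T^px$. ∎

Now fix a decomposition (1.1), and put

$$\nu=\|N\|,\qquad \nu_p=k^{-1/(2p)}\|N\|_{(2p)},\qquad \theta=4p\nu+640p^2\nu_p.$$

**LEMMA 3.5.** *Let a stage $i\ge1$ receive fixed orthonormal columns $Q$ and output the columns $Q'$. Put $\lambda=\|Q^TXQ\|$ and $\lambda'=\|Q'^TXQ'\|$. Then $\lambda'\le\lambda$. If $\lambda>\theta$, then $\mathbb E\sqrt{\lambda'}\le\frac34\sqrt\lambda$.*

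*Proof.* The first claim holds because $\mathcal R(Q')\subset\mathcal R(Q)$. If $Q$ has at most $b$ columns, then $\Omega$ has full row rank almost surely, there are no outputs, and $\lambda'=0$. Assume that it has more.

We have $Q^TGQ=X_Q+\sigma^2I+N_Q$, where $X_Q=Q^TXQ$ and $N_Q=Q^TNQ$. The Schatten norms of $N_Q$ are at most those of $N$. Put

$$L=\mathcal L(X_Q+N_Q)=\mathcal L(Q^TGQ)-\tfrac12\sigma^2I.$$

We first show that $L^p$ is close to a matrix of low rank. Let $R=\mathrm{best}_r(\mathcal L(X_Q))$ and $E=L-R$. Since $\|\mathcal L(X_Q)\|_F^2\le k\lambda^2$, the squared singular values of $\mathcal L(X_Q)-R$ are at most $k\lambda^2/r$, and their sum is at most $k\lambda^2$. Therefore

$$\|\mathcal L(X_Q)-R\|_{(2p)}^{2p}\le r\,(k\lambda^2/r)^p.$$

By Lemma 3.2, (2.1) and $\lambda>\theta$,

$$r^{-1/(2p)}\|E\|_{(2p)}\le\lambda\sqrt{k/r}+2p\nu_p\le\frac{\lambda}{160p}.$$

Hölder's inequality gives $\|E^p\|_F\le\sqrt r\,(\lambda/(160p))^p$. Moreover,

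$$L^p-E^p=\sum_{j<p}L^jRE^{p-1-j}$$

has rank at most $pr$. Let $P$ be the orthogonal projector onto $\mathcal R(L^p\Omega)$, and put $\xi=\|(I-P)L^p\|$. Lemma 3.3 with $h=pr$ gives

$$\mathbb E\,\xi\le5\Big(\frac{\lambda}{160p}\Big)^p.$$

A Krylov space does not change when its matrix is shifted. Hence the Krylov space in Lemma 3.1 contains $\mathcal R(L^p\Omega)$. Every unit vector in $\mathcal R(Q')$ is therefore of the form $Qx$ with $\|x\|=1$ and $Px=0$, and for such $x$ we have $\|(L^T)^px\|\le\xi$. Apply Lemma 3.4 with $T=L^T$ and $\gamma=\lambda/(4p)\ge\nu$. It gives

$$\sqrt{\lambda'}\le\sqrt\lambda\,\Big(\tfrac12+(8p/\lambda)^p\,\xi\Big).$$

The expectation of the last factor is at most $\frac12+5\cdot20^{-p}\le\frac34$. ∎

We can now prove the main result.

**THEOREM 3.6.** *Let $A$ satisfy (1.1), and let its columns arrive in any fixed order. Put*

$$\delta=8p\,\|N\|+640\,p^2k^{-1/(2p)}\|N\|_{(2p)}.$$

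*With probability at least $1-\eta$, the output $\hat A=AVV^T$ of the document updating algorithm has the following properties.*

*(a) $\ \sigma_i^2-\delta\le\sigma_i(\hat A)^2\le\sigma_i^2$ for $i=1,\dots,k$.*

*(b) $\ \|A-\hat A\|^2\le\sigma_{k+1}^2+\delta$.*

*(c) Suppose $\sigma_k>\sigma_n$, and let $\Theta$ be the largest principal angle between $\mathcal R(V)$ and the row space of $\mathrm{best}_k(A)$. Then*

$$\sin^2\Theta\le\frac{\delta}{\sigma_k^2-\sigma_n^2},\qquad \|\mathrm{best}_k(A)-\hat A\|^2\le\frac{2\sigma_k^2\,\delta}{\sigma_k^2-\sigma_n^2}.$$

*Proof.* Let the columns of $Q_i$ be the outputs of stage $i$, and put $\lambda^{(i)}=\|Q_i^TXQ_i\|$. By induction on the number of documents, $[V_0,Q_0]$ is an orthogonal matrix. By Lemma 3.1, so is $[W,Q_J]$.

Each output $w$ of stage 0 minimizes the Rayleigh quotient of $G$ on a space of dimension $k+1$. That space contains a null vector of $X$. Hence $w^TGw\le\sigma^2+\nu$, and so $w^TXw\le2\nu$. Taking a trace gives $\lambda^{(0)}\le2n\nu$. In particular, $\lambda^{(J)}=0$ if $\nu=0$.

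Suppose $\nu>0$. The inputs of each stage are independent of its own Gaussian vectors, so Lemma 3.5 applies conditionally on the earlier stages. The sequence $\lambda^{(i)}$ is nonincreasing, and therefore

$$\mathbb E\Big[\sqrt{\lambda^{(i+1)}}\;\mathbf 1_{\lambda^{(i+1)}>\theta}\Big]\le\tfrac34\,\mathbb E\Big[\sqrt{\lambda^{(i)}}\;\mathbf 1_{\lambda^{(i)}>\theta}\Big].$$

Markov's inequality gives $\Pr(\lambda^{(J)}>\theta)\le(3/4)^J\sqrt{2n\nu/\theta}\le\eta$. From now on assume $\lambda^{(J)}\le\theta$.

Let $\mu=\lambda_{\min}(G)=\sigma_n^2$ and $B=(G-\mu I)^{1/2}$. Since $\mu\ge\sigma^2-\nu$, we have $B^2\preceq X+2\nu I$. Consequently,

$$\|B(I-WW^T)B\|\le\theta+2\nu,\qquad \sigma_{k+1}^2-\mu\le2\nu. \tag{3.1}$$

The leading eigenvalues of $BWW^TB$ are those of $W^TGW-\mu I$. Thus (a) follows from (3.1) and Weyl's inequalities.

By interlacing, $\|B(WW^T-VV^T)B\|\le\sigma_{k+1}^2-\mu$. Adding this to (3.1) gives

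$$\|B(I-VV^T)\|^2\le\sigma_{k+1}^2-\mu+\theta+2\nu\le\theta+4\nu\le\delta. \tag{3.2}$$

For a unit vector $x$ orthogonal to $V$, we have $\|Ax\|^2=\mu+\|Bx\|^2$. The first inequality in (3.2) now proves (b).

For (c), write $A_k=\mathrm{best}_k(A)=U_*\Sigma V_*^T$. By (3.2),

$$\|(\Sigma^2-\mu I)^{1/2}V_*^T(I-VV^T)\|^2\le\delta.$$

This gives the bound on $\sin^2\Theta$. Since $t/(t-\mu)$ is nonincreasing for $t>\mu$, it also gives

$$\|A_k(I-VV^T)\|^2\le\frac{\sigma_k^2\,\delta}{\sigma_k^2-\mu}.$$

Finally,

$$A_k-\hat A=A_k(I-VV^T)-(A-A_k)VV^T.$$

The two terms have orthogonal column spaces, and the second has norm at most $\sigma_{k+1}\sin\Theta$. Adding their squared norms completes the proof. ∎

If $N=0$ and $\operatorname{rank}X=k$, part (c) gives $\hat A=\mathrm{best}_k(A)$, which is the conclusion of [14, Theorem 3.5]. The two extreme choices of $p$ give the following.

**COROLLARY 3.7.** *The conclusions of Theorem 3.6 hold*

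*(i) with $\delta=648\|N\|_F$, using $O(k\log(n/\eta))$ stored pairs;*

*(ii) for every $A$, with $\delta=O(\log^2d)\,(\sigma_{k+1}^2-\sigma_n^2)$ and $d=\min(m,n)$, using $O(k\log^4d\,\log(n/\eta))$ stored pairs.*

*Proof.* For (i), take $p=1$. For (ii), take $p=\lceil\ln d\rceil$ and $\sigma=\sigma_n$. Let $X=\mathrm{best}_k(G-\sigma_n^2I)$. Then $\|N\|=\sigma_{k+1}^2-\sigma_n^2$ and $\operatorname{rank}N\le d$, so $\|N\|_{(2p)}\le2\|N\|$. ∎

Every prefix of the documents inherits (1.1), with no larger norms of $N$. After replacing $\eta$ by $\eta/n$, the guarantees therefore hold for all prefixes of more than $k$ documents at once.

## 4. Justification for General Updating

When terms are added or reweighted, the intermediate matrices need not inherit (1.1). The summary kept by the second algorithm depends only on $\Omega$ and the current matrix, so we need the structure only at readout. We begin with a lemma on one step of the readout.

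**LEMMA 4.1.** *Let $M\succeq0$ satisfy $\|M-\Phi\Phi^T\|\le\varepsilon\rho$, where $\rho>0$ and $0\le\varepsilon\le1$. For vectors $f$ and $h$, put*

$$x=(M+\rho I)^{-1}(\Phi f+h),\qquad \alpha=\big(f^T(\Phi^T\Phi+\rho I)^{-1}f\big)^{1/2},\qquad \beta=(1+\varepsilon)\alpha+\|h\|/\rho.$$

*Then $\|x\|\le\beta$ and $\|\Phi^Tx-f\|\le\sqrt\rho\,\beta$.*

*Proof.* Let $x_0=(\Phi\Phi^T+\rho I)^{-1}\Phi f$. The SVD of $\Phi$ shows that $\|x_0\|\le\alpha$ and $\|\Phi^Tx_0-f\|\le\sqrt\rho\,\alpha$. The vector

$$v=(M+\rho I)(x-x_0)=h-(M-\Phi\Phi^T)x_0$$

has norm at most $\|h\|+\varepsilon\rho\alpha$, and $\|x-x_0\|\le\|v\|/\rho$. Since $\Phi\Phi^T\preceq M+\rho I$,

$$\|\Phi^T(x-x_0)\|^2\le v^T(M+\rho I)^{-1}v\le\|v\|^2/\rho.$$

Both claims follow from the triangle inequality. ∎

**THEOREM 4.2.** *There are absolute constants $c$ and $C$ with the following property. Let $A$ result from any fixed sequence of the three kinds of updates, and suppose that it satisfies (1.1) with $X=FF^T$, $F\in\mathbb R^{n\times k}$. Let $\hat F$ have the rows $\hat f_t^T$ returned by the second algorithm, which stores $O((m+n)(k+\log(n/\eta))\log^3n)$ numbers. With probability at least $1-\eta$, there is a matrix $U$ with $k$ orthonormal columns such that*

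$$\|\hat F-FU^T\|_F^2\le C\,k\rho\,D^2\ln(2+\|X\|/\rho)$$

*for every readout parameter $\rho>0$ with $\rho\ge cD\|N\|_F$, where $D=\lceil\log_2n\rceil$.*

*Proof.* Put $\varphi=\|N\|_F$ and $\varepsilon=1/D$. Let $f_t^T$ be the rows of $F$, and define

$$K_s=F^TP_sF,\qquad \Phi_s=\Omega^TP_sF.$$

*The shift.* There are $n_0=\lfloor n/(k+1)\rfloor\ge n/(4k)$ groups. On each group, the diagonal block of $X$ is singular. So the smallest eigenvalue of the block of $G$ differs from $\sigma^2$ by at most the norm of the block of $N$. The squares of these norms sum to at most $\varphi^2$, so fewer than half of the norms exceed $\varphi\sqrt{2/n_0}$. Thus

$$|\hat\sigma^2-\sigma^2|\le\varphi\min\big(1,\sqrt{8k/n}\big).$$

It follows that $G'=FF^T+N'$, with $\|N'\|\le2\varphi$ and $\|N'\|_F\le4\sqrt k\,\varphi$. The matrix $N'$ does not depend on $\Omega$.

*The random event.* For $c$ large enough, the following hold with probability at least $1-\eta$ for all $s\le u\le n$:

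$$(1+\varepsilon)^{-1}K_s\preceq\Phi_s^T\Phi_s\preceq(1+\varepsilon)K_s,\qquad \|\Omega^TP_sN'e_s\|^2\le2\|N'e_s\|^2, \tag{4.1}$$

$$\big\|\Omega^TP_uN'P_s\Omega-\bar b^{-1}\operatorname{tr}(P_sN')\,I\big\|\le C_1\varphi. \tag{4.2}$$

Here $C_1$ is an absolute constant that does not depend on $c$. The bounds (4.1) are the Gaussian singular value estimates [16, Theorem 4.6.1], applied to $2n$ fixed subspaces of dimension at most $k$.

For (4.2), let $E=P_uN'P_s$ and fix unit vectors $v,w$. Then $v^T\Omega^TE\Omega w$ is a quadratic form in standard Gaussian variables. Its matrix has Frobenius norm $\|E\|_F/\bar b$ and spectral norm $\|E\|/\bar b$, and its mean is $\bar b^{-1}\operatorname{tr}(P_sN')\,v^Tw$. By the Hanson–Wright inequality [16, Theorem 6.2.1], its deviation from the mean is

$$O\big(\|E\|_F/\sqrt{\bar b}+\|E\|\big)=O(\varphi),$$

except with probability $2e^{-6\bar b}$. A union bound over $s$, $u$ and two $\frac14$-nets of size $9^{\bar b}$ gives (4.2).

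Assume this event. Since $\bar b>k$, the matrix $\Phi_s\Phi_s^T$ is singular. By (4.2), $\lambda_{\min}(M_{s,s})$ is then within $C_1\varphi$ of $\bar b^{-1}\operatorname{tr}(P_sN')$. Taking $c\ge2C_1$, we obtain

$$\hat M_{s,s}\succeq0,\qquad \|\hat M_{u,s}-\Phi_u\Phi_s^T\|\le2C_1\varphi\le\varepsilon\rho. \tag{4.3}$$

*The initial step.* The right-hand vector in (2.3) equals $\Phi_tf_t+\Omega^TP_tN'e_t$. Lemma 4.1 gives $\|x\|\le\beta_t$ and $\|\Phi_t^Tx-f_t\|\le\sqrt\rho\,\beta_t$, where by (4.1)

$$\beta_t^2\le16\,f_t^T(K_t+\rho I)^{-1}f_t+4\|N'e_t\|^2/\rho^2.$$

We sum these bounds by the usual determinant argument for online leverage scores (see [5]). If $a=f_t^T(K_t+\rho I)^{-1}f_t$, then

$$a\le-\ln(1-a)=\ln\frac{\det(K_t+\rho I)}{\det(K_{t-1}+\rho I)}.$$

Since $\varphi\le\rho$, it follows that

$$\sum_t\beta_t^2\le16k\ln(1+\|X\|/\rho)+64k. \tag{4.4}$$

*The later steps.* Suppose (2.4) takes $x$ to $x'$. By (4.3), Lemma 4.1 applies with $\Phi=\Phi_u$, $f=\Phi_s^Tx$ and $\|h\|\le\varepsilon\rho\|x\|$. From $K_s\preceq K_u$ and (4.1) we get $\Phi_s^T\Phi_s\preceq(1+\varepsilon)^2\Phi_u^T\Phi_u$, so $\alpha\le(1+\varepsilon)\|x\|$. Hence

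$$\|x'\|\le(1+4\varepsilon)\|x\|,\qquad \|\Phi_u^Tx'-\Phi_s^Tx\|\le\sqrt\rho\,(1+4\varepsilon)\|x\|.$$

There are at most $D$ steps, and $(1+4\varepsilon)^D<55$. The final vector for document $t$ therefore satisfies

$$\|x\|\le55\beta_t,\qquad \|\Phi_n^Tx-f_t\|\le55(D+1)\sqrt\rho\,\beta_t.$$

*The output.* Let $U$ be an orthonormal polar factor of $\Phi_n$, so that $(\Phi_n\Phi_n^T)^{1/2}=U\Phi_n^T$. Operator monotonicity of the square root and (4.3) give $\|\hat M_{n,n}^{1/2}-U\Phi_n^T\|\le\sqrt\rho$. Thus

$$\|\hat f_t-Uf_t\|\le55(D+2)\sqrt\rho\,\beta_t.$$

Square this, sum over $t$, and use (4.4). ∎

The factor $U$ does not affect inner products or cosines between documents. If $N=0$, the error tends to zero with $\rho$.

## 5. Examples

The examples in this section are analytical. We report no numerical experiments.

EXAMPLE 1. Plain updating is unstable under (1.1), whatever its working rank $\ell$. The construction is a shifted version of the known bad inputs for incremental SVD (compare [8]). Let

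$$G=\sigma^2I+\operatorname{diag}(2I_\ell,\ \mathbf 1\mathbf 1^T),\qquad \mathbf 1\in\mathbb R^{n-\ell},\quad n>\ell+2.$$

Then (1.1) holds with $k=1$ and $\|N\|_F=2\sqrt\ell$. Each later document is orthogonal to the first $\ell$ and shorter than them, so it is discarded on arrival. Plain updating therefore underestimates $\sigma_1^2$ by $n-\ell-2$. The error in Corollary 3.7(i) is $O(\sqrt\ell)$ for all $n$.

EXAMPLE 2. Let $A=S+\Gamma$, where $S$ has rank $k$, $\Gamma$ is standard Gaussian, and $m/n$ is large. Then $\sigma_{k+1}\le\|\Gamma\|$. Projecting out $\mathcal R(S)$ shows that $\sigma_n$ is at least the smallest singular value of an $(m-k)\times n$ Gaussian matrix. With high probability both bounds are $\sqrt m\pm O(\sqrt n)$ [16, Theorem 4.6.1].

Corollary 3.7(ii) thus gives $\delta=O(\sqrt{mn}\,\log^2n)$. In comparison, the height $\sigma_{k+1}^2$ of the tail is of order $m$. For $k\le n/2$ and $\ell\ge2k$, the Frequent Directions bound is of order $mn/\ell$.

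EXAMPLE 3. Documents of different lengths suggest the model $G=X+\Lambda+N$, where $\Lambda$ is an arbitrary unknown diagonal matrix. Following the diagonal deletion method (see [3]), run the document updating algorithm with $G^\circ=G-\operatorname{diag}(G)$ in place of $G$. Its bilinear form is computable from the stored pairs and the document norms. We have

$$G^\circ=X+N^\circ,\qquad \|N^\circ\|\le2\|N\|+\max_tX_{tt}.$$

The proof of (3.2), written in terms of eigenvalues, does not use $G\succeq0$. It therefore applies to $G^\circ$ with $\sigma=0$. Also $X\preceq B^2+2\|N^\circ\|I$, because $\lambda_{\min}(G^\circ)\le\|N^\circ\|$. With $p=\lceil\ln n\rceil$ we obtain, with probability at least $1-\eta$,

$$\|X^{1/2}(I-VV^T)\|^2=O(\log^2n)\big(\|N\|+\max_tX_{tt}\big).$$

This bound does not depend on $\Lambda$.

EXAMPLE 4. Let $A$ have orthonormal columns, and append the single term row $e_j^T$. The new Gram matrix is $I+e_je_j^T$, so $k=1$ and $N=0$. The best rank-one approximation consists of the $j$th column, with zeros elsewhere. A method that returns it for every $j$ must have retained all of $A$. This is why Theorem 4.2 concerns the document vectors only.

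## 6. Concluding Remarks

The exactness that Simon and Zha found for low-rank-plus-shift matrices has a stable counterpart, although their algorithm does not attain it. After the discarded vectors pass through $O(\log n)$ randomized stages, the error of document updating is bounded by a constant times the Frobenius distance from that structure. Under all three kinds of updates, the document vectors remain stably recoverable, at the cost of a factor $k$ and logarithmic factors.

We do not know whether the factor $p^2$ in Theorem 3.6 is optimal, or whether the factor $\log n$ in the storage is needed. The constants in (2.1) were chosen to keep the proofs short and are too large for practical use. The monomial basis in (2.2) can also be ill-conditioned, so a floating-point implementation will need a different basis and its own analysis.
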